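# The NP-hard problems of bounding covariance, correlation and regression coefficients over interval data are all solvable in polynomial time on average

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ observations of $d$ variables are known only up to intervals. Exact bounds on the sample variance, covariance, correlation and regression coefficients are then NP-hard to compute. Rada, Černý and Sokol proved that the first of these problems is easy on average. We prove that, for fixed $d$, all of them are. Under mild assumptions on random or randomly perturbed intervals, one deterministic algorithm computes the *entire set* of attainable means and covariance matrices, exactly and in expected polynomial time. This gives the exact range of every semialgebraic statistic of these quantities. For one variable, the result extends to moments of any fixed order. In all remaining cases, that is, for $d\ge2$ and order at least three, the set of attainable moments can almost surely require a description of exponential size.

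## 1. Introduction and motivation

### 1.1. Problem formulation

An *instance* $\mathbf X$ is an $n\times d$ matrix of intervals $[c_{ij}-r_{ij},\,c_{ij}+r_{ij}]$ with *centers* $c_{ij}$ and *radii* $r_{ij}\ge0$. We write $X\in\mathbf X$ if every entry of the real matrix $X$ lies in its interval. The rows of $X$ are $x_1,\dots,x_n\in\mathbb R^d$. In multi-index notation, put
$$
\Gamma_k(X)=\Big(\sum_{i=1}^n x_i^\alpha\Big)_{0\le|\alpha|\le k},\qquad K_k(\mathbf X)=\{\Gamma_k(X): X\in\mathbf X\}.
$$
We call $K_k(\mathbf X)$ the *moment set* of order $k$.

A *statistic of order $k$* is a function $S=g\circ\Gamma_k$, where $g$ is a fixed, possibly partial, semialgebraic function. The problem is to compute its range
$$
\{S(X):X\in\mathbf X\}=g(K_k(\mathbf X)). \tag{1}
$$
Statistics of order two include covariances, correlations, least-squares coefficients and their classical standard errors, $R^2$, $t$- and $F$-statistics, and eigenvalues of the covariance matrix. Skewness and kurtosis have orders three and four.

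Problem (1) is NP-hard already for $d\le2$. Ferson et al. [9] proved this for variance, covariance and correlation. For the regression slope, take the rows $([-a_i,a_i],0)$ and two exact rows $(1,1)$ and $(-1,-1)$. The slope is $2/(nV)$, where $V$ is the variance of the first column. The value $nV=2+\sum a_i^2$ is attainable exactly when the $a_i$ split into two parts of equal sum.

Throughout, $d$ and $k$ are fixed and $n\ge d+2$. Time is the number of arithmetic operations and comparisons on real numbers. A *description* of a set is a Boolean combination of polynomial inequalities that defines it. Its *size* is its length plus the sum of the degrees of the polynomials.

### 1.2. Summary of results

Our probabilistic model (Assumption 3.1) asks for independent rows, mild continuity of the distribution of the centers, and finite moments of an arbitrarily small order. It covers both random samples and small random perturbations of worst-case centers.

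**All second-order statistics at once.** An exact description of $K_2(\mathbf X)$ is computable in expected polynomial time (Corollary 3.3). Hence so is (1), for every statistic of order two. No smoothness or convexity of the statistic is needed, and the intervals may be wide and overlap arbitrarily.

**A dichotomy for higher moments.** Moment sets are computable in expected polynomial time throughout the model if and only if
$$
d=1\quad\text{or}\quad k\le2 .
$$
In the other cases there is a distribution in the model for which, almost surely, every description has size $2^{\Omega(n)}$ (Theorem 4.1).

**Dependence is an obstacle for every algorithm.** If the radii are functions of the centers, then $K_2(\mathbf X)$ can require size $2^{\sqrt n-O(\log n)}$, even for $d=1$ and bounded data (Section 5.1).

### 1.3. Motivation from statistics

When observations are replaced by intervals, the set (1) contains exactly those values of a statistic that are compatible with what was observed. It is a finite-sample counterpart of an identified set [11]. Work on computing it has proceeded one statistic at a time; see the monograph [14]. The moment set answers these questions together. It also gives joint ranges, such as that of a coefficient and its standard error, and ranges under side information, such as a known mean.

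### 1.4. Related work

The closest work is by Rada, Černý and Sokol [15]. They show that the algorithm of [9] finds the maximal variance in expected time $O(n^{1+\epsilon})$. Their analysis uses convexity of the variance, which puts the optimum at a vertex, and a test that fixes almost all coordinates of that vertex. Neither tool is available for a general statistic. Jalal-Kamali and Kreinovich [10] give a polynomial algorithm for one of the two bounds on correlation. The $t$-ratio is studied in [7] and least-squares estimators in [6]. Support-function methods in econometrics [4, 8] work with convex moment sets, whereas $K_k(\mathbf X)$ is in general not convex.

In smoothed analysis, polynomial bounds on the expected number of Pareto optima are known for discrete problems with perturbed linear objectives [2, 3, 5, 12, 17]. They do not apply directly here. Our solutions form a continuum, the moments must be matched by nonlinear equations, and only $d$ random numbers per row drive all $d(d+3)/2$ moments.

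We borrow two ideas. The algorithm adds one row at a time and discards useless partial solutions, as in Nemhauser and Ullmann [13]. The analysis translates the random input along a candidate solution, as in Ta-Shma's proof of the isolation lemma [18]. The main new step is Lemma 3.5, which turns an approximate coincidence of moments into an exact one.

## 2. The algorithm

In Sections 2 and 3 we have $k=2$. Write $\hat x=(1,x)$, with coordinates $0,\dots,d$, and identify $\Gamma_2(X)$ with $\Gamma(X)=\sum_i\hat x_i\hat x_i^{\mathsf T}$. For $J\subseteq[n]=\{1,\dots,n\}$, the instance $\mathbf X_J$ consists of the rows in $J$. Rows always keep their original labels.

Many matrices have the same moments. We select among them by the *score*
$$
f(X)=\sum_{i,j} i\,c_{ij}\,x_{ij}.
$$
A matrix $X\in\mathbf X$ is *canonical* if it maximizes $f$ among all $X'\in\mathbf X$ with $\Gamma(X')=\Gamma(X)$. By compactness, every point of $K_2(\mathbf X)$ is attained by a canonical matrix.

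The *pattern* $\sigma$ of $X$ has $\sigma_{ij}=-1$, $0$ or $1$ according to whether $x_{ij}$ is the lower endpoint, an interior point or the upper endpoint of its interval. If $r_{ij}=0$, we set $\sigma_{ij}=-1$. Entries with $\sigma_{ij}=0$ are *free*. Each row $\sigma_i$ belongs to the set of *faces* $\mathcal F=\{-1,0,1\}^d$. The rows with $\sigma_i=F$ form the *class* of $F$.

Let $\Sigma(\mathbf X)$ be the set of patterns of canonical matrices, and let $N(\mathbf X)=|\Sigma(\mathbf X)|$.

The *data vector* $y_i\in\mathbb R^{3d+1}$ of row $i$ has coordinates
$$
y_i(0)=1,\qquad y_i(j,\pm1)=c_{ij}\pm r_{ij},\qquad y_i(j,0)=i\,c_{ij}.
$$
For a face $F$, let $P_F$ be the matrix that selects the coordinates $0,(1,F_1),\dots,(d,F_d)$. An instance is *generic* if, for every $F$, any $d+1$ or fewer of the vectors $P_Fy_i$ are linearly independent.

**Theorem 2.1 (properties of Algorithm 1).**

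(a) *Algorithm 1 below returns a description of $K_2(\mathbf X)$.*

(b) *On a generic instance, its time is polynomial in $n+\sum_{m=1}^nN(\mathbf X_{[m]})$.*

### 2.1. Idea of the algorithm

Canonical matrices have two useful properties. They remain canonical when rows are deleted, and their pattern determines them up to a bounded number of parameters.

**Lemma 2.2.** *If $X$ is canonical for $\mathbf X$, then $X_J$ is canonical for $\mathbf X_J$. In particular, deleting $m$ rows decreases $N$ by a factor of at most $3^{dm}$.*

*Proof.* Both $\Gamma$ and $f$ are sums over rows, so an improvement of $X_J$ would improve $X$. ∎

**Lemma 2.3.** *Let $X$ be canonical for a generic instance, with pattern $\sigma$. There are $(d+1)\times(d+1)$ matrices $A_F$, $F\in\mathcal F$, such that*
$$
\hat x_i=A_{\sigma_i}P_{\sigma_i}y_i\quad\text{for all } i. \tag{2}
$$

*Proof.* Fix $F$ and consider only the rows in its class. If there are at most $d+1$ of them, the vectors $P_Fy_i$ are independent and the claim is immediate.

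Otherwise, let $Z$ consist of a column of ones and the columns of $X$ with $F_j\ne0$. Let $Y$ consist of the other columns of $X$, and let $C=(i\,c_{ij})$ be the corresponding matrix of score coefficients. Up to the order of columns, $[Z,C]$ has the rows $(P_Fy_i)^{\mathsf T}$. It therefore has full column rank. We must show that $\operatorname{col}Y\subseteq\operatorname{col}[Z,C]$.

Let $\Pi$ be the orthogonal projector onto $(\operatorname{col}Z)^\perp$. For skew-symmetric $\Omega$, the matrix $O_t=\exp(t\Pi\Omega\Pi)$ is orthogonal and fixes $Z$. Replacing $Y$ by $O_tY$ thus preserves $\Gamma$. For small $|t|$ it also preserves feasibility, because the entries of $Y$ are free. Hence the derivative of the score at $t=0$ vanishes:
$$
\operatorname{tr}\big(\Omega\,(\Pi Y)(\Pi C)^{\mathsf T}\big)=0\quad\text{for all skew-symmetric }\Omega .
$$
So $(\Pi Y)(\Pi C)^{\mathsf T}$ is symmetric. Since $\Pi C$ has full column rank,
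$$
\operatorname{col}(\Pi Y)=\operatorname{col}\big((\Pi Y)(\Pi C)^{\mathsf T}\big)=\operatorname{col}\big((\Pi C)(\Pi Y)^{\mathsf T}\big)\subseteq\operatorname{col}(\Pi C).
$$
This gives the required inclusion. ∎

For a pattern $\sigma$ and a parameter $\theta=(A_F)_{F\in\mathcal F}$, let $X_\sigma(\theta)$ be the matrix whose $i$th row consists of the last $d$ coordinates of the right side of (2). We call this linear map the *chart* of $\sigma$. The dimension of $\theta$ does not depend on $n$.

We use *quantifier elimination* in the following form [1, 16]. Given a first-order formula over the reals with a bounded number of variables, an equivalent description can be computed in time polynomial in the size of the formula, and this description has polynomial size. In particular, such sentences can be decided in polynomial time.

**Algorithm 1.**

1. If $\mathbf X$ is not generic, eliminate the $nd$ quantifiers from the definition of $K_2(\mathbf X)$ directly and stop.
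2. Let $\Sigma_0$ contain only the empty pattern.
3. For $m=1,\dots,n$, put $\mathcal C=\Sigma_{m-1}\times\mathcal F$. Let $\Sigma_m$ consist of those $\sigma\in\mathcal C$ for which there is a $\theta$ with the following two properties:
   - $X_\sigma(\theta)$ belongs to $\mathbf X_{[m]}$ and has pattern $\sigma$;
   - for all $\theta'$ and all $\tau\in\mathcal C$, if $X_\tau(\theta')\in\mathbf X_{[m]}$ and $\Gamma(X_\tau(\theta'))=\Gamma(X_\sigma(\theta))$, then $f(X_\tau(\theta'))\le f(X_\sigma(\theta))$.
4. Return a description of $\{\Gamma(X_\sigma(\theta)):\sigma\in\Sigma_n,\ X_\sigma(\theta)\in\mathbf X\}$.

*Proof of Theorem 2.1.* (a) Only the generic case needs an argument. We show by induction that $\Sigma_m=\Sigma(\mathbf X_{[m]})$. By Lemmas 2.2 and 2.3, every canonical matrix of $\mathbf X_{[m]}$ lies in the image of the chart of its pattern, and this pattern is in $\mathcal C$. Hence every canonical pattern passes the test in Step 3.

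Conversely, suppose that $X_\sigma(\theta)$ passes the test. The test compares it with a canonical matrix having the same moments, so it is itself canonical. This completes the induction, and Step 4 returns $K_2(\mathbf X)$.

(b) Genericity can be checked in polynomial time. The formulas in Steps 3 and 4 have boundedly many variables, since quantification over patterns is a finite conjunction or disjunction. They contain $O(n|\mathcal C|)$ polynomials of degree at most two. ∎

## 3. A probabilistic model

It remains to bound $N(\mathbf X)$. Write $c_i,r_i\in\mathbb R^d$ for the centers and radii of row $i$.

**Assumption 3.1 (the probabilistic model).** The pairs $(c_i,r_i)$ are independent, though not necessarily identically distributed. There are $0<\varepsilon\le1$ and $L\ge1$ such that the following hold.

(A) The quantities $\mathsf E|c_{ij}|^\varepsilon$, $\mathsf E\,r_{ij}^\varepsilon$ and $\mathsf E[r_{ij}^{-\varepsilon};\,r_{ij}>0]$ are at most $L$.

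(B) Every row satisfies at least one of two conditions:

- (B1) $c_{i1},\dots,c_{id}$ and the vector $r_i$ are independent, and each $c_{ij}$ has an $L$-Lipschitz distribution function.
- (B2) For every $h\in\mathbb R^d$, the total variation distance between the laws of $(c_i+h,r_i)$ and $(c_i,r_i)$ is at most $L\|h\|_\infty^\varepsilon$.

**Theorem 3.2.** *Under Assumption 3.1, the instance is almost surely generic. For every integer $s\ge1$ and every $J\subseteq[n]$,*
$$
\mathsf E\,N(\mathbf X_J)^s\le(nL)^{O(1)},
$$
*where the exponent depends only on $d$, $\varepsilon$ and $s$.*

**Corollary 3.3 (main result).** *Under Assumption 3.1, Algorithm 1 computes $K_2(\mathbf X)$ in expected time $(nL)^{O(1)}$. The exact range of every statistic of order two is also computable in expected time $(nL)^{O(1)}$.*

*Proof.* Combine Theorem 2.1 with Theorem 3.2 for a sufficiently large constant $s$. The range (1) takes one more quantifier elimination. It is a finite union of points and intervals, whose endpoints are obtained as roots of polynomials. ∎

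**Remark 3.4.** For $d=1$, condition (B1) is the continuity and independence assumption of [15]. Since $L$ may grow polynomially with $n$, it also covers polynomially bounded worst-case centers perturbed by noise of inverse-polynomial size.

Condition (B2) allows the variables to be correlated. It holds, for example, when $c_i$ is independent of $r_i$ and has a nondegenerate normal law. It also admits the unbounded densities $\beta z^{\beta-1}$ on $[0,1]$, for which the algorithm of [9] is shown in [15] to be slow. Constant radii and zero radii are allowed in both cases.

### 3.1. A packing lemma

The *test determinants* of an instance are of two kinds, each taken over all faces $F$ and all choices of distinct rows $i$:

- (D1) the determinant of $d+1$ vectors $P_Fy_i$;
- (D2) the determinant of $d+2$ vectors $(P_Fy_i,\ y_i(j,a))$, where $j$ and $a$ are fixed, $F_j=0$ and $a=\pm1$.

Let $T\ge n$. An instance with rows $J\subseteq[n]$ is *$T$-regular* if $\|y_i\|_\infty\le T$ for all its rows, and all nonzero radii and all test determinants have absolute value at least $1/T$.

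The next lemma is deterministic. It says that few patterns can remain canonical after the centers have been moved against them.

**Lemma 3.5 (packing).** *There is a constant $b=b(d)\ge1$ with the following property. Let $0<\rho\le T^{-b}$, and let $\Sigma$ be a set of patterns. For each $\sigma\in\Sigma$, let $\mathbf X^\sigma$ be a $T$-regular instance with centers $c^\sigma$ such that $\sigma\in\Sigma(\mathbf X^\sigma)$. Suppose that these instances have the same row labels and radii, and that for all $\sigma,\tau\in\Sigma$,*
$$
\sigma_{ij}=\tau_{ij}\ \Longrightarrow\ |c^\sigma_{ij}-c^\tau_{ij}|\le\rho^3, \tag{3}
$$
$$
\sigma_{ij}<\tau_{ij}\ \Longrightarrow\ \rho\le c^\sigma_{ij}-c^\tau_{ij}\le T^{-b}. \tag{4}
$$
*Then $|\Sigma|\le\rho^{-O(1)}$.*

*Proof.* We may assume that there are at least $d+1$ rows, so that the instances are generic. Put $\eta=\rho^3$. We write $u\lesssim v$ if $u\le T^av$, where $a$ depends on $d$ but not on $b$. The constant $b$ is chosen large enough for the finitely many comparisons below.

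*Step 1: signatures.* For each $\sigma\in\Sigma$, fix a canonical matrix $X^\sigma\in\mathbf X^\sigma$ with pattern $\sigma$. If the class of $F$ has at least $d+1$ rows, then by (D1) the matrix $A^\sigma_F$ in (2) is unique and $\|A^\sigma_F\|\lesssim1$. By uniqueness, its row $0$ and its rows $j$ with $F_j\ne0$ are the corresponding rows of the identity matrix. We shall not use (2) for smaller classes, and for these we put $A_F^\sigma=0$.

Let $\kappa=1/((d+2)!\,T^{d+2})$. Call a row of $X^\sigma$ *critical* if one of its free entries is at distance less than $\kappa$ from an endpoint.

There are only $O(1)$ critical rows. Indeed, suppose that $d+2$ rows of one class are critical for the same column $j$ and the same endpoint $a$. By (2), the column $(x^\sigma_{ij})_i$ is a linear combination of the first $d+1$ columns of the corresponding determinant (D2). Subtracting it from the last column shows that the determinant has absolute value less than $(d+2)!\,T^{d+1}\kappa=1/T$. This contradicts regularity.

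Define reference vectors $\bar y_i$, common to all of $\Sigma$, as follows. Put $\bar y_i(0)=1$. Put $\bar y_i(j,a)=y_i^\pi(j,a)$ for some $\pi\in\Sigma$ with $\pi_{ij}=a$, and $\bar y_i(j,a)=0$ if there is no such $\pi$. By (3),
$$
\|P_{\sigma_i}(\bar y_i-y_i^\sigma)\|\lesssim\eta\quad\text{for all }\sigma\in\Sigma. \tag{5}
$$

The *signature* of $\sigma$ consists of:

- (S1) the critical rows of $X^\sigma$ and their faces;
- (S2) the integers $\sum_{i:\sigma_i=F}i^{\,l}$ for $F\in\mathcal F$ and $0\le l\le p$, where $p=9^d(4d+2)$;
- (S3) the entries of $A_F^\sigma$ and of $\sum_{i:\sigma_i=F}\bar y_i\bar y_i^{\mathsf T}$ for $F\in\mathcal F$, rounded down to multiples of $\eta$.

There are $\rho^{-O(1)}$ signatures. Suppose, for a contradiction, that two patterns $\sigma\ne\tau$ have the same one. Let $I=\{i:\sigma_i\ne\tau_i\}$. By (S1), no row of $I$ is critical in $X^\sigma$ or in $X^\tau$. Call an entry $(i,j)$ with $i\in I$ *locked* if $\sigma_{ij}=\tau_{ij}\ne0$.

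*Step 2: gain and slack.* Put
$$
\Delta_\sigma=\sum_{i\in I}\sum_j i\,c^\sigma_{ij}(x^\tau_{ij}-x^\sigma_{ij}),
$$
and define $\Delta_\tau$ by exchanging $\sigma$ and $\tau$. Then
$$
\Delta_\sigma+\Delta_\tau=\sum_{i\in I}\sum_j i\,(c^\sigma_{ij}-c^\tau_{ij})(x^\tau_{ij}-x^\sigma_{ij}).
$$
If $\sigma_{ij}<\tau_{ij}$, then $(x^\tau_{ij}-c^\tau_{ij})-(x^\sigma_{ij}-c^\sigma_{ij})\ge\kappa$, because the row is not critical and $r_{ij}\ge1/T$. By (4), we get $x^\tau_{ij}-x^\sigma_{ij}\ge\kappa/2$, so the corresponding term is at least $\rho\kappa/2$. The same bound holds for terms with $\sigma_{ij}>\tau_{ij}$. By (3), the other terms have total absolute value $\lesssim\eta$. Exchanging $\sigma$ and $\tau$ if necessary, we may therefore assume that
$$
\Delta_\sigma\ge\rho\kappa/8. \tag{6}
$$

Next, every unlocked entry $x^\tau_{ij}$ with $i\in I$ lies in the corresponding interval of $\mathbf X^\sigma$, at distance at least $\rho$ from both endpoints. If $\tau_{ij}=0$, both distances are at least $\kappa-T^{-b}$. If $\tau_{ij}=\pm1\ne\sigma_{ij}$, then by (4) one distance is at least $\rho$ and the other is at least $2/T-T^{-b}$.

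It now suffices to construct rows $x_i'$, $i\in I$, such that

1. $\sum_{i\in I}\hat x_i'(\hat x_i')^{\mathsf T}=\sum_{i\in I}\hat x_i^\sigma(\hat x_i^\sigma)^{\mathsf T}$;
2. $x'_{ij}=x^\sigma_{ij}$ for all locked entries;
3. $\|x_i'-x_i^\tau\|\lesssim\sqrt\eta=\rho^{3/2}$.

Indeed, insert these rows into $X^\sigma$. By properties 2 and 3 and the slack just established, the result lies in $\mathbf X^\sigma$. By property 1 it has the same moments. By property 3 and (6) it has a larger score. This is impossible, since $X^\sigma$ is canonical.

*Step 3: the transition graph.* Form a directed graph on $\mathcal F$ with the arcs $(\sigma_i,\tau_i)$, $i\in I$. We say that this arc *carries* row $i$. An arc is *heavy* if it carries at least $4d+2$ rows.

For $\mathcal A\subseteq\mathcal F$, consider the set of rows carried out of $\mathcal A$ and the set of rows carried into $\mathcal A$. These sets are disjoint, and by (S2) they have the same power sums of orders $0,\dots,p$. By Newton's identities, a set of at most $p$ numbers is determined by these sums. So either both sets are empty or both have more than $p$ elements. This has two consequences.

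First, if $F$ is incident with an arc, then its class has more than $p$ rows in both $\sigma$ and $\tau$. Thus (2) is available for all rows of $I$.

Second, every weakly connected component is strongly connected by heavy arcs. To see this, let $\mathcal A$ be the set of vertices reachable from a given vertex along heavy arcs. No heavy arc leaves $\mathcal A$, and there are at most $9^d$ arcs, so at most $p$ rows leave $\mathcal A$. Hence no row leaves or enters $\mathcal A$.

*Step 4: a first approximation.* Obtain $z_i$ from $\bar y_i$ by replacing the coordinates $(j,\sigma_{ij})$ with those of $y^\sigma_i$. Put $B_F=A^\sigma_FP_F$. For $i\in I$ we then have $\hat x_i^\sigma=B_{\sigma_i}z_i$. Define
$$
w_i=B_{\tau_i}z_i .
$$
By (5) and (S3), $\|w_i-\hat x_i^\tau\|\lesssim\eta$. By Step 1, the matrices $B_{\sigma_i}$ and $B_{\tau_i}$ agree in row $0$ and in every row $j$ for which $(i,j)$ is locked. So $w_i$ agrees exactly with $\hat x_i^\sigma$ in these coordinates. The error in the moments is
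$$
\sum_{i\in I}\big(w_iw_i^{\mathsf T}-\hat x_i^\sigma(\hat x_i^\sigma)^{\mathsf T}\big)=\sum_FB_FD_FB_F^{\mathsf T}, \tag{7}
$$
where
$$
D_F=\sum_{i\in I:\,\tau_i=F}z_iz_i^{\mathsf T}-\sum_{i\in I:\,\sigma_i=F}z_iz_i^{\mathsf T}.
$$
By (5) and (S3), $\|D_F\|\lesssim\eta$. The matrices $D_F$ sum to zero over each component of the graph.

Choose a root in each component. For every other vertex $F$, split $D_F=D_F^+-D_F^-$ into its positive and negative spectral parts. Send $D_F^+$ along a path of heavy arcs from the root to $F$, and send $D_F^-$ along such a path from $F$ to the root. Let $H_e$ be the total sent along the heavy arc $e$. Then
$$
H_e\succeq0,\qquad\|H_e\|\lesssim\eta,\qquad\sum_{e\text{ into }F}H_e-\sum_{e\text{ out of }F}H_e=D_F\quad\text{for all }F. \tag{8}
$$

*Step 5: exact correction.* Fix a heavy arc $e=(F,F')$. Let $Z$ and $W$ be the matrices with rows $(P_{F'}z_i)^{\mathsf T}$ and $w_i^{\mathsf T}$, where $i$ runs over the rows carried by $e$. Thus $W=Z(A^\sigma_{F'})^{\mathsf T}$. By (5) and (D1) for $\mathbf X^\tau$, the matrix $Z$ has full column rank and $\|Z(Z^{\mathsf T}Z)^{-1}\|\lesssim1$.

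Put $V=H_e^{1/2}$ and $U_1=Z(Z^{\mathsf T}Z)^{-1}P_{F'}V$. Then $\|U_1\|\lesssim\sqrt\eta$, so the operator norm of $U_1$ is less than one. Since $Z$ has at least $4d+2$ rows and only $d+1$ columns, there is a matrix $Q$ with $3d+1$ orthonormal columns and $Q^{\mathsf T}Z=0$. The matrix
$$
U=U_1+Q\,(\mathrm{Id}-U_1^{\mathsf T}U_1)^{1/2}
$$
satisfies $U^{\mathsf T}U=\mathrm{Id}$ and $U^{\mathsf T}W=VB_{F'}^{\mathsf T}$. Replace $W$ by
$$
W'=W+UV(B_F-B_{F'})^{\mathsf T}=(\mathrm{Id}-UU^{\mathsf T})W+UVB_F^{\mathsf T}.
$$
The first expression shows that $\|W'-W\|\lesssim\sqrt\eta$, and that column $0$ and the locked columns are unchanged. The second gives
$$
(W')^{\mathsf T}W'=W^{\mathsf T}W-B_{F'}H_eB_{F'}^{\mathsf T}+B_FH_eB_F^{\mathsf T}.
$$

Make this replacement for every heavy arc; different arcs carry disjoint sets of rows. By (8), the changes cancel the error (7) exactly. The resulting vectors have the form $\hat x_i'$ and satisfy properties 1–3. ∎

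### 3.2. Proof of Theorem 3.2

From now on, implied constants may also depend on $s$. Let $R\ge2$. Call the law of a row *tame* if

- its radii are constants in $\{0\}\cup[1/R,R]$, and
- its centers are independent, lie in $[-R,R]$ and have $R$-Lipschitz distribution functions.

We first assume that all rows are tame, and we put $T=(Rn^{d+2})^{d+1}$.

**Lemma 3.6.** *Each test determinant is almost surely nonzero. It has absolute value less than $1/T$ with probability $O(n^{-d-2})$.*

*Proof.* A test determinant is a polynomial in the centers that is affine in each variable. Its degree $l$ is $d$ in (D1) and $d+1$ in (D2), and some monomial of degree $l$ has a nonzero integer coefficient. In (D1), the monomial $\prod_mc_{i_m,m}$, with distinct rows $i_m$, has coefficient $\pm\prod_{m:F_m=0}i_m$. In (D2), the monomial $c_{i',j}\prod_mc_{i_m,m}$, with a further row $i'$, has coefficient
$$
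\pm(i_j-i')\prod_{m\ne j:\,F_m=0}i_m .
$$
This is the reason for the factor $i$ in the score.

Any such polynomial $q$ satisfies $\Pr[|q|<t^l]\le2lRt$ for $t>0$. We use induction on $l$, the case $l=0$ being trivial. Write $q=cq_1+q_0$, where $c$ is a variable of the chosen monomial. If $|q_1|\ge t^{l-1}$, then $|q|<t^l$ confines $c$ to an interval of length $2t$. This completes the induction. Now let $t\to0$ for the first claim, and take $t=T^{-1/(d+1)}$ for the second. ∎

Write $c_{ij}=G_{ij}(u_{ij})$, where $G_{ij}$ is the quantile function and the $u_{ij}$ are independent and uniform on $(0,1)$. The Lipschitz condition gives
$$
G_{ij}(u')-G_{ij}(u)\ge(u'-u)/R\quad\text{for }u'>u. \tag{9}
$$
Define scales
$$
\delta_1=T^{-2b},\qquad\rho_t=\delta_t/(2R),\qquad\delta_{t+1}=\rho_t^6\qquad(t=1,\dots,s).
$$
Call row $i$ *rough* if, for some $j$ and some $t\le s+1$, either $u_{ij}\notin(4\delta_t,1-4\delta_t)$ or
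$$
G_{ij}(u_{ij}+4\delta_t)-G_{ij}(u_{ij}-4\delta_t)>\sqrt{\delta_t}.
$$
Since $|G_{ij}|\le R$, the integral of the left side over $(4\delta_t,1-4\delta_t)$ is at most $16R\delta_t$. By Markov's inequality, a row is rough with probability $O(R\sqrt{\delta_1})=O(1/n)$.

Call a set $J$ of rows *good* if it has no rough row and $\mathbf X_J$ is $T$-regular.

**Lemma 3.7.** *For every $J\subseteq[n]$, we have $\mathsf E[N(\mathbf X_J)^s;\ J\text{ is good}]\le T^{O(1)}$.*

*Proof.* For a tuple $(\sigma^1,\dots,\sigma^s)$ of patterns, consider the set of those $u\in(0,1)^{J\times[d]}$ for which $J$ is good and every $\sigma^t$ belongs to $\Sigma(\mathbf X_J)$. The expectation is the sum of the volumes of these sets.

Translate each set by $\sum_t\delta_t\sigma^t$. This preserves its volume, and the translate stays in the unit cube because no row is rough. It therefore suffices to show that each point $v$ of the cube lies in at most $T^{O(1)}$ of the translates.

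Fix $v$, an index $t$ and patterns $\sigma^1,\dots,\sigma^{t-1}$. Let $\Sigma$ be the set of those values of $\sigma^t$ that can be extended to a tuple whose translate contains $v$. For each $\sigma\in\Sigma$ choose one such tuple, and let $u^\sigma=v-\sum_{l}\delta_l\sigma^l$. The instance $\mathbf X^\sigma$ given by $u^\sigma$ is $T$-regular and has no rough row, and $\sigma\in\Sigma(\mathbf X^\sigma)$. For $\sigma,\tau\in\Sigma$,
$$
\big|u^\sigma_{ij}-u^\tau_{ij}-\delta_t(\tau_{ij}-\sigma_{ij})\big|\le2\sum_{l>t}\delta_l\le4\delta_{t+1}.
$$

If $\sigma_{ij}=\tau_{ij}$, this gives $|c^\sigma_{ij}-c^\tau_{ij}|\le\sqrt{\delta_{t+1}}=\rho_t^3$. If $\sigma_{ij}<\tau_{ij}$, it gives $\delta_t/2\le u^\sigma_{ij}-u^\tau_{ij}\le4\delta_t$. By (9) and the absence of rough rows, we then have
$$
\rho_t\le c^\sigma_{ij}-c^\tau_{ij}\le\sqrt{\delta_t}\le T^{-b}.
$$
Lemma 3.5 yields $|\Sigma|\le\rho_t^{-O(1)}=T^{O(1)}$. Multiplying these bounds over $t=1,\dots,s$ proves the lemma. ∎

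**Removing the condition that $J$ is good.** An *obstruction* is a single rough row, or a set of $d+1$ or $d+2$ rows with a test determinant of absolute value less than $1/T$. Let $p_O$ be the probability that a set $O\subseteq J$ is an obstruction. The estimates above give $\sum_Op_O=O(1)$.

If we delete a maximal family of disjoint obstructions, the remaining rows form a good set. By Lemma 2.2, each deleted obstruction decreases $N^s$ by a factor of at most $\lambda=3^{ds(d+2)}$. Sum over all possible disjoint families, and use the independence of disjoint sets of rows together with Lemma 3.7. This gives
$$
\mathsf E\,N(\mathbf X_J)^s\le T^{O(1)}\prod_O(1+\lambda p_O)=(nR)^{O(1)}. \tag{10}
$$
By conditioning, (10) also holds when the law of each row is a mixture of tame laws.

**Passing to Assumption 3.1.** Let $\mu_i$ be the law of row $i$. Put $R_0=(6dnL)^{1/\varepsilon}$ and $R=2R_0$. By (A) and Markov's inequality, the event
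$$
|c_{ij}|\le R_0\ \text{ and }\ r_{ij}\in\{0\}\cup[1/R_0,R_0]\quad\text{for all }j
$$
fails with probability at most $3dLR_0^{-\varepsilon}=1/(2n)$.

Under (B1), let $\nu_i$ be $\mu_i$ conditioned on this event. Under (B2), condition in the same way and then add to $c_i$ an independent vector uniform on $[-1/R_0,1/R_0]^d$. Adding this noise to $\mu_i$ changes it by at most $LR_0^{-\varepsilon}\le1/(2n)$ in total variation. In both cases, $\nu_i$ is a mixture of tame laws within total variation distance $1/n$ of $\mu_i$.

Hence $\mu_i\le\nu_i+\beta_i$ for a measure $\beta_i$ of mass at most $1/n$. Expand the product of these measures, and in each term delete the rows governed by the $\beta_i$. Lemma 2.2 and (10) give
$$
\mathsf E_\mu N(\mathbf X_J)^s\le\sum_{J'\subseteq J}\Big(\frac{3^{ds}}n\Big)^{|J\setminus J'|}\mathsf E_\nu N(\mathbf X_{J'})^s\le e^{3^{ds}}(nR)^{O(1)}=(nL)^{O(1)}.
$$

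Finally, as $R_0\to\infty$, the same construction approximates each $\mu_i$ arbitrarily well in total variation. By Lemma 3.6 the approximating instances are almost surely generic, and hence so is $\mathbf X$. This proves Theorem 3.2. ∎

## 4. Higher moments

**Theorem 4.1.**

(a) *For $d=1$ and every fixed $k$, the set $K_k(\mathbf X)$ is computable in expected time $(nL)^{O(1)}$ under Assumption 3.1. So is the range of every statistic of order $k$.*

(b) *For $d\ge2$ and $k\ge3$, there is a model with identically distributed rows that satisfies Assumption 3.1 and in which, almost surely, every description of $K_k(\mathbf X)$ has size $2^{\Omega(n)}$.*

*Proof of (a).* We change the score, the charts and the notion of regularity, and prove the packing lemma again. Constants may now depend on $k$.

*Score.* Write $p_l(x)=\sum_ix_i^l$. Call $x$ canonical if it maximizes $p_{k+1}$ for given $p_1,\dots,p_k$. Lemma 2.2 still holds. The free entries of a canonical vector take at most $k$ distinct values. Otherwise the Jacobian of $(p_1,\dots,p_{k+1})$ with respect to $k+1$ distinct free entries would be nonsingular, by Vandermonde's formula, and the score could be increased.

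*Charts.* Given a pattern, let $\theta_1,\dots,\theta_k$ stand for the free values. Enumerate their multiplicities and their positions relative to the $2n$ endpoints. There are $n^{O(k)}$ cases. In each case, use bipartite matching to assign the free rows to values interior to their intervals, with the given multiplicities, if this is possible. Each assignment defines an affine chart in $\theta$.

Every canonical vector then has a feasible rearrangement with the same pattern in the image of one of these charts, and this rearrangement is canonical. Thus Steps 2–4 of Algorithm 1 apply to every instance, with disjunctions and conjunctions taken over all charts. The time bound of Theorem 2.1 is unchanged.

*Regularity.* Replace the test determinants by the differences between endpoints of distinct rows. Lemma 3.6 clearly holds for these differences.

*Packing.* Assume the hypotheses of Lemma 3.5, and put $\eta=\rho^3$ and $\kappa=1/(2T)$. Two critical rows cannot have the same value, so there are at most $k$ of them. The signature now consists of (S1), of (S2) with $p=k$, and of the values of the critical rows and of $p_1,\dots,p_{k+1}$, rounded down to multiples of $\eta$.

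Suppose that $\sigma\ne\tau$ have the same signature. Put $w_i=x_i^\sigma$ if row $i$ is critical or $\sigma_i=\tau_i\ne0$, and put $w_i=x_i^\tau$ otherwise. As in Step 2, we have $w\in\mathbf X^\sigma$, and the entries of the second kind are at distance at least $\rho$ from their endpoints. Moreover $\|w-x^\tau\|_\infty\le\eta$, so
$$
|p_l(w)-p_l(x^\sigma)|\lesssim\eta\quad\text{for }l\le k+1.
$$

For some $a=\pm1$, the class of $a$ differs between $\sigma$ and $\tau$. By (S2), there is a set $I_0$ of $k+1$ rows with $\tau_i=a\ne\sigma_i$. Their values $w_i$ are endpoints in $\mathbf X^\tau$, so they are at least $1/T$ apart. The polynomial $q(t)=\prod_{i\in I_0}(t-w_i)$ therefore has opposite signs at $w_i\pm\rho$, and its absolute value there is at least $\rho(2T)^{-k}$.

Prescribe new power sums of orders $1,\dots,k+1$ for the rows in $I_0$, so that the totals over all rows become
$$
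p_1(x^\sigma),\ \dots,\ p_k(x^\sigma),\ p_{k+1}(x^\sigma)+\eta .
$$
By Newton's identities, this changes the coefficients of $q$ by $\lesssim\eta$. The new polynomial thus has a root in each interval $(w_i-\rho,w_i+\rho)$, $i\in I_0$. Replacing these $w_i$ by the roots gives a vector in $\mathbf X^\sigma$ with the same moments as $x^\sigma$ and a larger score. This is a contradiction.

So Lemma 3.5 holds in this setting, and the rest of Section 3.2 applies without change. ∎

*Proof of (b).* Let all radii be $1$ and all centers independent. Let $c_{i2}$ be uniform on $[3/2,2]$, and let the other centers be uniform on $[2,3]$. Put $a_i=c_{i1}+1$. For $t\in[0,1]$, define
$$
\psi(t)=\max_{X\in\mathbf X}\sum_i\big(3(x_{i1}+t)x_{i2}-x_{i2}^3\big).
$$
Since $x_{i2}>0$, the maximum is attained at $x_{i1}=a_i$ and $x_{i2}=\sqrt{a_i+t}\in[\sqrt3,\sqrt5]$, which is feasible. Hence
$$
\psi(t)=2\sum_i(a_i+t)^{3/2}.
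$$

The maximized expression is linear in $\Gamma_k(X)$. So a description of $K_k(\mathbf X)$ of size $M$ gives, by quantifier elimination, a description of the graph of $\psi$ of size $M^{O(1)}$. The graph has empty interior. The product $q$ of the nonzero polynomials in its description therefore satisfies $q(t,\psi(t))=0$ on $[0,1]$.

The $a_i$ are almost surely distinct. Analytic continuation around $t=-a_i$ then changes the sign of the $i$th term of $\psi$ alone. Thus $q(t,\cdot)$ vanishes at all $2^n$ distinct functions $2\sum_i\pm(a_i+t)^{3/2}$. It follows that $2^n\le\deg q\le M^{O(1)}$. ∎

## 5. Concluding remarks and comments

### 5.1. The radii cannot depend arbitrarily on the centers

An example in [15] shows that dependence can raise the average time of the algorithm of [9] to nearly $2^{\sqrt n}$. For the moment set, such a bound holds for every algorithm.

**Proposition 5.1.** *Let $d=1$, let the centers be independent and uniform on $[1,2]$, and let $r_i=16/c_i$. Almost surely, every description of $K_2(\mathbf X)$ has size at least $2^{\sqrt n-O(\log n)}$.*

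*Proof.* Put $w_i=2r_i\in[16,32]$, and write $x_i=c_i-r_i+t_i$ with $t_i\in[0,w_i]$. Up to a translation, $K_2(\mathbf X)$ is the set of points $(\sum t_i,\sum g_i)$, where
$$
g_i=t_i(t_i-w_i+2c_i).
$$
The maximum of $g_i$ is $64$, attained only at $t_i=w_i$. On the interval where $g_i>0$, its derivative is at least $12$.

Let $h=\lfloor\sqrt n/2\rfloor$. Sort the widths $w_i$, and split the smallest $4h^2$ of them into $2h$ consecutive blocks of size $2h$. In some block, the widths differ by at most $8/h$. Let $m-h$ be the number of rows before this block, and let $W$ be the sum of the $m$ smallest widths.

Put $t_i=w_i$ for the rows before the block and for any $h$ rows in the block, and put $t_i=0$ otherwise. Almost surely this gives $\binom{2h}h$ distinct points on the line $\sum g_i=64m$. All of them have $\sum t_i\le W+8$.

Now take any feasible $t$ on this line, and let $P=\{i:g_i>0\}$. Clearly $|P|\ge m$. If $|P|=m$, then every $g_i$ is $0$ or $64$, which leaves finitely many possibilities. If $|P|>m$, then
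$$
\sum_it_i\ge\sum_{i\in P}\Big(w_i-\frac{64-g_i}{12}\Big)\ge W+(|P|-m)\Big(16-\frac{16}3\Big)>W+10 .
$$

So the line meets the moment set in at least $\binom{2h}h$ isolated points. In any description, each of them is a zero of a polynomial that does not vanish identically on the line. The degrees therefore sum to at least $\binom{2h}h=2^{\sqrt n-O(\log n)}$. ∎

### 5.2. Why the number of variables is fixed

Given a graph on $d$ vertices, take two rows with radii $r_{1j}=1$ and $r_{2j}=0$. Sum, over all edges $\{j,l\}$, the variance of the difference of columns $j$ and $l$. If all centers are zero, the maximum of this sum is the size of a maximum cut. Independent centers uniform on $[-1/(10d^2),1/(10d^2)]$ change the maximum by less than $1/2$. An expected time polynomial in $n$, $L$ and $d$ would thus give a randomized polynomial algorithm for the maximum cut problem in the same model of computation.

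### 5.3. What remains open

Our exponents are large and grow rapidly with $d$. For the maximal variance alone, they do not compete with the almost linear bound of [15]. It is natural to ask which individual statistics admit such a bound.

Condition (A) asks less of large radii than the moment of order $1+\varepsilon$ required in [15]. On the other hand, it restricts the tails of the centers and the frequency of extremely small positive radii, which [15] does not. We do not know whether these two restrictions can be removed.

Finally, Theorem 4.1(b) and Proposition 5.1 concern descriptions of the whole moment set. They leave open the average complexity of approximating a single statistic to many digits in those settings.
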